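# Truthful Aggregation of LLMs with an Optimal Number of Candidate Replies

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that sells influence over an LLM's reply must elicit advertisers' preferences truthfully, and it can generate only a limited number of candidate replies. The MOSAIC auction of Soumalias, Curry and Seuken is strategyproof for every set of candidates and converges to the optimally fine-tuned LLM, but its error decays only polynomially. Recent samplers based on exponential noise converge faster and can be made truthful. We introduce GROUT, an auction that keeps MOSAIC's incentive guarantee and LLM calls while using an optimal number of candidates, up to absolute constants. Optimality holds simultaneously for all tail bounds on the importance weights, even against adaptive algorithms that ignore incentives. We also determine the optimal number of candidates for universally strategyproof mechanisms, which include all rules that maximize a score with additive noise. For exponential tails of scale $b$, GROUT reaches error $\varepsilon$ with $O(b\log(1/\varepsilon))$ candidates, whereas every universally strategyproof mechanism needs $\Omega(b\log^2(1/\varepsilon))$.

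## 1 Introduction

When several advertisers pay to shape one LLM reply, the platform must weigh their rewards against usefulness to the user. Soumalias et al. (2024) expressed this trade-off through a KL-regularized objective and proposed the MOSAIC auction. Their main result is that MOSAIC is strategyproof for any number $M$ of candidates (their Theorem 5.1), while its output converges to the optimal distribution as $M\to\infty$ (their Corollary 4.1).

Each candidate costs a full LLM generation. We therefore ask *how many candidates a strategyproof auction needs to reach a given accuracy*. We answer this question with a mechanism called *GROUT (**G**radient **R**esampling, **O**ptimal **U**nder all **T**ails)* and with matching lower bounds.

### 1.1 Problem setting

The platform has access to:

- a *reference LLM*, which represents the user's interests;
- a *generator LLM*, from which it draws candidates;
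- *advertisers*, who report their rewards for those candidates and may lie.

The *importance weight* of a reply is its probability under the optimal LLM divided by its probability under the generator. Replies of large weight are generated too rarely, so the tail of the weights determines how hard an instance is.

**Example.** A user asks for a hiking trip, and several outdoor brands bid on the reply. The better a reply serves all of them, the more the generator underproduces it. Suppose the optimal LLM puts mass at most $2^{1-k}$ on replies of weight at least $kb$, for every $k\ge1$. To guarantee total variation error $\varepsilon$, MOSAIC's budget must grow like $1/\varepsilon$. The uniform race of Shin et al. (2026) needs order $b\log^2(1/\varepsilon)$ candidates. GROUT needs order $b\log(1/\varepsilon)$.

### 1.2 Overview of Contributions

First, we give an allocation rule whose budget is controlled by an explicit function $A_T(\varepsilon)$ of the tail bound $T$ (Theorem 4.3). The rule is not given $T$, $\varepsilon$ or the partition function.

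Second, we show that the rule is the gradient of a convex function. This yields payments under which truthful reporting is dominant for every candidate set, with no restriction on rewards or misreports (Theorem 5.1).

Third, we prove that every algorithm needs $\Omega(A_T(\varepsilon))$ candidates (Theorem 6.1). Thus, strategyproofness costs at most constant factors in budget and accuracy.

Finally, we show that the stronger requirement of *universal* strategyproofness changes the optimal budget to a second explicit function $B_T(\varepsilon)$ (Theorem 6.2). Hence no choice of additive noise, however correlated, lets a score-maximizing rule match GROUT for all tails. Table 1 compares the two budgets.

| Tail bound $T(u)$ for $u>b$ | Best universally strategyproof mechanism | GROUT (optimal among all algorithms) |
|---|---|---|
| $0$ | $b\Lambda$ | $b\Lambda$ |
| $2^{1-u/b}$ | $b\Lambda^2$ | $b\Lambda$ |
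| $2^{1-(u/b)^\alpha}$ | $b\Lambda^{1+1/\alpha}$ | $b\Lambda^{\max(1,1/\alpha)}$ |
| $\exp(-\log^2(u/b)/(2\sigma^2))$ | $b\sqrt\Lambda\,e^{\sigma\sqrt{2\Lambda}}$ | $b\,e^{\sigma\sqrt{2\Lambda}}$ |

*Table 1: Order of the budget as $\Lambda=\log(1/\varepsilon)\to\infty$. Here $b\ge4$, $T=1$ on $(0,b]$, and $\alpha,\sigma>0$ are fixed. See Appendix C.4.*

## 2 Related Work

Dütting et al. (2024) initiated mechanism design for LLMs with a token-by-token auction. We work in the reply-level model of Soumalias et al. (2024). Like them, we obtain payments from a convex potential (Rochet, 1987), and we use their payment offset. The truthfulness of softmax allocation goes back to Huang and Kannan (2012).

MOSAIC allocates by sampling importance resampling. Its authors prove bounds of order $M^{-1/2}$. For weights with finite variance, the error of the output distribution is $O(1/M)$ (Agapiou et al., 2017), and this order is attained on a two-point instance (Shin et al., 2026). Skare et al. (2003) remove the leading bias term by adjusting the resampling probabilities. Our correction is in that spirit, but it must remove all orders of the bias and preserve convexity.

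The closest recent work is the uniform race of Shin et al. (2026), also studied as ExpBoN by Liu et al. (2026). It adds exponential noise to the scores, as in permute-and-flip (McKenna and Sheldon, 2020; Ding et al., 2021). It matches the best tuned guarantee for approximate rejection sampling (Block and Polyanskiy, 2023), and it is exactly minimax for bounded weights. Shin et al. show that its output distribution equals that of independent Metropolis–Hastings, which dominates importance resampling (Kurennoy et al., 2026). Bozzi (2026) obtains geometric convergence for certain unbounded weights by running a regenerative process. These papers study sampling without strategic reports.

Dobzinski and Dughmi (2009) first separated universal truthfulness from truthfulness in expectation, in a variant of multi-unit auctions. Bounding a menu by the number of queries follows Dobzinski (2016). Kurennoy et al. (2026) observed that a selection rule on two-valued weights must approximate a rational function by a polynomial. We combine these ideas with the classical two-constants theorem. Similar complex-analytic arguments give statistical lower bounds in Polyanskiy et al. (2017).

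## 3 Framing the Candidate Budget as a Mechanism Design Problem

### 3.1 Formal Model

We fix the user's query and omit it from the notation. An *instance* consists of a finite or countable reply set $\mathcal Y$, distributions $\pi_{\rm ref}\ll\pi_{\rm gen}$, and rewards $r_1,\dots,r_n:\mathcal Y\to\mathbb R$. For a fixed $\tau>0$, the platform's objective is

$$J(\pi)=\mathbb E_{y\sim\pi}\Big[\sum_i r_i(y)\Big]-\tau D_{\rm KL}(\pi\,\|\,\pi_{\rm ref}).$$

On the support of $\pi_{\rm gen}$, define

$$w(y)=\frac{\pi_{\rm ref}(y)}{\pi_{\rm gen}(y)}\exp\Big(\frac1\tau\sum_i r_i(y)\Big),\qquad Z=\mathbb E_{\pi_{\rm gen}}[w],\qquad W=\frac wZ .$$

We assume $Z<\infty$. The optimal LLM is $\pi^*=W\pi_{\rm gen}$. The platform can evaluate $w$ at a candidate from the reports, but it does not know $Z$.

A mechanism with *budget* $M$ asks the advertisers for their rewards at no more than $M$ replies, returns one of those replies, and charges payments. An advertiser's utility is her reward minus her payment. The mechanism's *error* is the total variation distance $d_{\rm TV}$ between $\pi^*$ and its output distribution under truthful reports.

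**Definition 3.1 (Incentives).** A mechanism that draws its candidates independently of the reports is *strategyproof for every candidate set* if, for any fixed candidates and any reports of the others, truthful reporting maximizes each advertiser's expected utility. The expectation is over the final selection only. A mechanism is *universally strategyproof* if truthful reporting is dominant for every realization of all its random choices.

The first notion is the guarantee that Soumalias et al. (2024) prove for MOSAIC.

**Definition 3.2 (Tail classes).** A *tail bound* is a nonincreasing function $T:(0,\infty)\to[0,1]$ that equals $1$ on $(0,4]$ and tends to $0$. The class $\mathcal C(T)$ contains all instances with $\pi^*(W\ge u)\le T(u)$ for every $u$. For $0<\varepsilon\le1/2$, set

$$A_T(\varepsilon)=\sup_{u:\,T(u)\ge\varepsilon}u\,\frac{\log(2/\varepsilon)}{\log(2/T(u))},\qquad B_T(\varepsilon)=\sup_{u:\,T(u)\ge\varepsilon}u\log\frac{2T(u)}{\varepsilon}.$$

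Every instance belongs to the class given by its own tail on $(4,\infty)$. The convention on $(0,4]$ excludes classes that promise a nearly perfect generator. Splitting $\log(2/\varepsilon)=\log(2/T(u))+\log(T(u)/\varepsilon)$ shows that $A_T\le B_T/\log2$.

### 3.2 The limits of noisy maximization in this setting

A natural way to obtain truthfulness is to add report-independent noise to the scores $\log w(y_j)$ and return the maximizer. For fixed noise, this rule maximizes total reported reward plus a fixed term per candidate. VCG payments therefore make it universally strategyproof. Gumbel noise gives MOSAIC's allocation, and exponential noise gives the uniform race.

By Theorem 6.2, every such rule needs order $B_T$ candidates. To reach $A_T$, we construct the convex potential directly.

## 4 The GROUT Mechanism: Allocation Rule

### 4.1 Correcting the Softmax and Convergence to Optimality

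This section defines the allocation rule and bounds its error. The proofs are in Appendix A.

Let $y_1,\dots,y_M$ be independent draws from $\pi_{\rm gen}$, and write $W_j=W(y_j)$. For a fixed $\lambda\in(0,1]$, consider

$$a_j^\lambda=W_j\int_0^\lambda\prod_{k\ne j}(1-\xi W_k)\,d\xi .\tag{1}$$

Since $\mathbb EW_k=1$, independence gives, for every $D\subseteq\mathcal Y$,

$$\mathbb E\sum_j a_j^\lambda\,\mathbf 1\{y_j\in D\}=\big(1-(1-\lambda)^M\big)\pi^*(D).\tag{2}$$

Such products are familiar from unbiased estimation of reciprocals (Booth, 2007). However, the numbers $a_j^\lambda$ depend on $Z$, can be negative, and need not sum to one. The uniform race is obtained by stopping the integral at $1/\max_kW_k$, so one heavy candidate ends it early. We instead fade the integral out when heavy candidates carry a fixed *share of the total weight*. We apply this cutoff to the potential, so that the allocation remains a gradient.

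Set $\gamma=10^{-5}$. Let $\chi=1$ on $[0,\frac12]$, let $\chi=0$ on $[1,\infty)$, and let $\chi(\frac{1+x}2)=1-10x^3+15x^4-6x^5$ for $x\in[0,1]$. Then $\chi$ is $C^2$, with $0\le\chi\le1$, $|\chi'|\le4$ and $|\chi''|\le24$. Put

$$v(x)=\frac{x^2}{1+x},\qquad f(x)=(1-x)e^x .$$

For $t>0$ and $x,p\in[0,\infty)^M$, define

$$K_t(x)=\chi\Big(\frac{\sum_jv(x_j)}{\gamma t}\Big)\Big(1-\prod_jf(x_j)\Big),\qquad R(p)=\int_0^\infty K_t(tp)\,e^{-t}\,\frac{dt}t .\tag{3}$$

> **Algorithm 1: Allocation Rule for GROUT**
>
> **Input:** $\pi_{\rm ref}$, $\pi_{\rm gen}$, $\tau$, the budget $M$, and the reported rewards.
>
> 1. Draw $y_1,\dots,y_M$ independently from $\pi_{\rm gen}$.
> 2. Compute $w_j=w(y_j)$ from the reports and set $p_j=w_j/\sum_kw_k$. If all $w_j$ vanish, set $p_j=1/M$.
> 3. Return $y_j$ with probability $a_j(p)=p_j\big(1+\partial_jR(p)-\sum_kp_k\,\partial_kR(p)\big)$.

Replacing $R$ by zero recovers MOSAIC. The next lemma shows that the correction is small, uniformly in $M$ and in the reports.

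**Lemma 4.1.** *The function $R$ is $C^2$ on $[0,\infty)^M$. For every $p$ and $j$,*

$$|\partial_jR(p)|\le0.06,\qquad\sum_kp_k\,|\partial_j\partial_kR(p)|\le0.7 .\tag{4}$$

*For probability vectors $p,p'$, the vector $a(p)$ is a probability vector with $0.88\,p_j\le a_j(p)\le1.12\,p_j$, and $\|a(p)-a(p')\|_1\le3\|p-p'\|_1$.*

Let $\pi_M$ denote the output distribution of Algorithm 1. Although no selection probability differs from MOSAIC's by more than 12%, the convergence becomes exponential.

**Lemma 4.2.** *If $b>0$ and $\mathbb E_{\pi^*}[e^{W/b}]\le2$, then for every $M$,*

$$d_{\rm TV}(\pi_M,\pi^*)\le14\exp\Big(-\frac{\gamma M}{64\,b}\Big).$$

A truncation argument extends this to arbitrary tails.

**Theorem 4.3.** *There is an absolute constant $C$ with the following property. For every tail bound $T$, every $\varepsilon\in(0,1/2]$ and every $M\ge C\,A_T(\varepsilon)$, GROUT has error at most $5\varepsilon$ on all instances in $\mathcal C(T)$.*

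In particular, $\pi_M\to\pi^*$ on every instance. The guarantee also transfers to the platform's objective.

**Corollary 4.4.** *In the setting of Theorem 4.3, suppose that $\mathcal Y$ is finite and $W>0$. Then*

$$J(\pi^*)-J(\pi_M)\le5\tau\varepsilon\,\big(2+\log\mathbb E_{\pi_{\rm gen}}[1/W]\big).$$

### 4.2 Practical Considerations

**LLM calls.** GROUT generates and evaluates the same candidates as MOSAIC, and it can do so in parallel. It needs no model weights.

**Arithmetic.** The additional work consists of one-dimensional integrals of elementary functions of $p$. Our statements treat this arithmetic as exact.

**Constants.** Our proof gives $C=2\cdot10^8$, which we have not optimized. The result determines how the budget scales, and it does not show an advantage at small budgets such as $M=20$. If only an upper bound on the weights is assumed, the uniform race remains exactly minimax.

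## 5 The GROUT Mechanism: Payment Rule

We now add payments. The proofs are in Appendix B.

Fix the candidates. If all of them have $\pi_{\rm ref}(y_j)=0$, the reports do not affect the outcome and we charge nothing. Otherwise, candidates with $\pi_{\rm ref}(y_j)=0$ are never returned, and we hold their coordinates at $p_j=0$. For the remaining candidates, define

$$s_j=\frac1\tau\sum_i\widehat r_i(y_j)+\log\frac{\pi_{\rm ref}(y_j)}{\pi_{\rm gen}(y_j)},\qquad\Phi(s)=\log\sum_je^{s_j}+R(\operatorname{softmax}(s)),$$

where $\widehat r_i$ is advertiser $i$'s report. Let $s^{-i}$ be the score vector with her report replaced by zero. She pays

$$P_i=\sum_ja_j\,\widehat r_i(y_j)-\tau\big(\Phi(s)-\Phi(s^{-i})\big).\tag{5}$$

With $R=0$, this is MOSAIC's payment, including its offset.

**Theorem 5.1.** *For every $M$, the function $\Phi$ is convex and its gradient is the allocation of Algorithm 1. With the payments (5):*

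1. *GROUT is strategyproof for every candidate set. A truthful advertiser has expected utility $\tau(\Phi(s)-\Phi(s^{-i}))$.*
2. *This utility is nonnegative if her rewards for all candidates are nonnegative, and zero if they are all zero.*
3. *Every payment is nonnegative and lies between $0.18$ and $1.82$ times MOSAIC's payment for the same candidates and reports.*

The theorem makes no tail assumption. In particular, an advertiser cannot gain by a misreport that moves the instance outside $\mathcal C(T)$.

## 6 Optimality

In this section, a competing mechanism may know $T$, $\varepsilon$, $\pi_{\rm ref}$ and $\pi_{\rm gen}$ completely. It may also choose each candidate using all earlier reports. Allowing it to return an unqueried reply would only replace $M$ by $M+1$. The proofs are in Appendix C.

**Theorem 6.1.** *Let $T$ be a tail bound and $\varepsilon\in(0,1/2]$. Any mechanism with error at most $\varepsilon/4$ on $\mathcal C(T)$, strategyproof or not, has budget $M\ge A_T(\varepsilon)/600$.*

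Theorems 4.3, 5.1 and 6.1 together form our main result: *one strategyproof mechanism is optimal on every tail class, up to absolute constants in budget and error.*

**Theorem 6.2.** *Let $T$ be a tail bound and $\varepsilon\in(0,1/2]$. Any universally strategyproof mechanism with error at most $\varepsilon/4$ on $\mathcal C(T)$ has budget $M\ge B_T(\varepsilon)/1400$. Conversely, the uniform race with VCG payments has error at most $2\varepsilon$ on $\mathcal C(T)$ whenever $M\ge2B_T(\varepsilon)$.*

The new part of Theorem 6.2 is the lower bound. The upper bound is a short calculation for the sampler of Shin et al. (2026) and Liu et al. (2026).

## 7 Conclusion

We have determined, up to constants, how many candidate replies truthful aggregation of LLMs requires under any tail bound. Strategyproofness for every candidate set is compatible with the best rate available to any algorithm. Universal strategyproofness is more expensive, and for exponential tails it squares the dependence on $\log(1/\varepsilon)$.

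Two questions remain open. One is to find a potential with the same rates and small constants. The other is to treat generators built from contexts that the advertisers choose strategically.

## A Details from Section 4

Throughout, let $\varphi(x)=x/(1+x)$. For $x\ge0$, direct calculation gives

$$v=x\varphi,\quad x=\varphi+v,\quad\varphi^2\le v,\quad\varphi\le v'\le2\varphi,\quad0\le v''\le2,\quad xv''\le2\varphi .\tag{6}$$

### A.1 Bounding the Correction

*Proof of Lemma 4.1.* **Scalar bounds.** Put $z=1+x$. Since $\log(z/2)\le z/2-1$,

$$2v(x)-x-\log\frac z2=z+\frac2z-3-\log\frac z2\ \ge\ \frac z2+\frac2z-2\ \ge\ 0 .$$

Thus $(1+x)e^x\le2e^{2v}$. As $f'=-xe^x$ and $f''=-(1+x)e^x$, we obtain

$$|f''|\le2e^{2v},\qquad|f'|\le2\varphi e^{2v},\qquad|f|\le1+|f-1|\le e^{2v}.\tag{7}$$

The last inequality follows by integrating $|f'|\le2v'e^{2v}$ from $0$.

**Bounds on $K_t$.** Fix $t$ and write

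$$\rho=\sqrt{\gamma t},\quad V=\sum_jv(x_j),\quad c=\chi(V/\rho^2),\quad G=1-\prod_jf(x_j),\quad E=e^{2\rho^2},$$

so that $K_t=cG$. If $V\ge\rho^2$, then $K_t$ and its first two derivatives vanish. Assume therefore that $V\le\rho^2$, and put $\varphi_j=\varphi(x_j)$. By (6),

$$\varphi_j\le\rho,\qquad x_j\le\rho+\rho^2,\qquad\sum_kx_k\varphi_k=V\le\rho^2 .$$

The chain rule and (7) give

$$|\partial_jc|\le\frac{8\varphi_j}{\rho^2},\qquad|\partial_j\partial_kc|\le\frac{96\varphi_j\varphi_k}{\rho^4}+\mathbf 1\{j=k\}\frac{4v''(x_j)}{\rho^2},$$

$$|\partial_jG|\le2\varphi_jE,\qquad|\partial_j\partial_kG|\le\big(4\varphi_j\varphi_k+2\cdot\mathbf 1\{j=k\}\big)E .$$

Also $|G|\le\prod_j(1+|f(x_j)-1|)-1\le e^{2V}-1\le2\rho^2E$. Hence

$$|K_t|\le2\rho^2E,\qquad|\partial_jK_t|\le18\rho E .\tag{8}$$

The product rule splits $\partial_j\partial_kK_t$ into four terms, which satisfy

$$\sum_kx_k|G\,\partial_j\partial_kc|\le2\rho^2E\cdot\frac{96+8}{\rho},\qquad\sum_kx_k|\partial_jc\,\partial_kG|\le16\rho E,$$

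$$\sum_kx_k|\partial_kc\,\partial_jG|\le16\rho E,\qquad\sum_kx_k|c\,\partial_j\partial_kG|\le(4\rho^3+2\rho+2\rho^2)E .$$

Adding them and using $2\rho^2\le\rho+\rho^3$ yields

$$\sum_kx_k|\partial_j\partial_kK_t|\le(243\rho+5\rho^3)E\le243\,\rho\,e^{3\rho^2}.\tag{9}$$

The same expansion gives the entrywise bound $|\partial_j\partial_kK_t|\le(242+4\rho^2)E$.

**Integration.** The entrywise bound and (8) are uniform in $x$. By dominated convergence, $R$ is $C^2$, with

$$\partial_jR(p)=\int_0^\infty(\partial_jK_t)(tp)\,e^{-t}dt,\qquad\partial_j\partial_kR(p)=\int_0^\infty t\,(\partial_j\partial_kK_t)(tp)\,e^{-t}dt .$$

Moreover,

$$\int_0^\infty\sqrt{\gamma t}\,e^{-(1-3\gamma)t}dt=\frac{\sqrt\gamma\;\Gamma(3/2)}{(1-3\gamma)^{3/2}}<0.00281 .$$

So (8) and (9), applied at $x=tp$, imply (4).

**The allocation.** Let $p$ be a probability vector and put $\bar g=\sum_kp_k\partial_kR$. The $a_j$ sum to one by definition, and $|\partial_jR-\bar g|\le0.12$. Denote differentiation in a direction $d$ by a dot. By (4) and the symmetry of second derivatives,

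$$\sum_jp_j\Big|\sum_kd_k\,\partial_j\partial_kR\Big|\le0.7\|d\|_1,\qquad|\dot{\bar g}|\le(0.06+0.7)\|d\|_1 .$$

Therefore $\|\dot a\|_1\le(1.12+0.7+0.76)\|d\|_1\le3\|d\|_1$. Integrating along the segment from $p$ to $p'$ completes the proof. ∎

### A.2 Proving Exponential Convergence

*Proof of Lemma 4.2.* The claim is trivial for $M=1$, so let $M\ge2$. The allocation is invariant under scaling of the weights, so we may work with $W_1,\dots,W_M$. Expectations without a subscript are over candidates drawn from $\pi_{\rm gen}$.

The hypothesis reads $\mathbb E[We^{W/b}]\le2$. By Jensen's inequality, $1\le\mathbb EW^2=\mathbb E_{\pi^*}W\le b\log 2\le b$. Define

$$\lambda=\frac\gamma{16b},\qquad S=\sum_jW_j,\qquad X_j=W_j\varphi(\lambda W_j),\qquad\mathcal G=\Big\{S\ge\frac M2,\ \sum_jX_j<\frac{\gamma M}4\Big\}.$$

**Step 1: On $\mathcal G$, the allocation is close to (1).** Let $D_j=W_j\,\partial/\partial W_j$. Then $D_jS=p_jS$ and $D_jp_k=p_j(\mathbf 1\{j=k\}-p_k)$. Hence $a_j=D_j(\log S+R(p))$. Split the integral (3) at $t_0=\lambda S$, writing $R=R_1+R_2$ for the parts below and above $t_0$.

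For $t=\xi S$ with $\xi\le\lambda$, the argument of $\chi$ is

$$\frac{\sum_jW_j\varphi(\xi W_j)}{\gamma S}\le\frac{\sum_jX_j}{\gamma S}<\frac12 .$$

The strict inequality persists near the given weight vector. In that neighborhood the cutoff equals one, so

$$R_1=\int_0^\lambda\Big(e^{-\xi S}-\prod_k(1-\xi W_k)\Big)\frac{d\xi}\xi,\qquad D_jR_1=a_j^\lambda-p_j(1-e^{-t_0}).$$

For the other part, put $g_j=\int_{t_0}^\infty(\partial_jK_t)(tp)e^{-t}dt$. Then

$$D_jR_2=-p_jK_{t_0}(t_0p)e^{-t_0}+p_j\Big(g_j-\sum_kp_kg_k\Big).$$

By (8), $|K_t|\le e^{t/2}$ and $|\partial_jK_t|\le\frac14e^{t/2}$. Thus $|g_j|\le\frac12e^{-t_0/2}$ and $\sum_j|D_jR_2|\le2e^{-t_0/2}$. Since $a_j-a_j^\lambda=p_je^{-t_0}+D_jR_2$ and $t_0\ge\lambda M/2$,

$$\|a-a^\lambda\|_1\le3e^{-\lambda M/4}\quad\text{on }\mathcal G.\tag{10}$$

**Step 2: $\mathcal G$ is likely.** We have $X_j\le\min(W_j,\lambda W_j^2)$. The inequalities $e^x\le1+xe^x$ and $x\le e^x/2$ give

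$$\mathbb Ee^{X_j/(2b)}\le1+\lambda\,\mathbb E\Big[W\frac W{2b}e^{W/(2b)}\Big]\le1+\lambda .$$

By Markov's inequality, $\Pr(\sum_jX_j\ge\gamma M/4)\le e^{-2\lambda M}e^{\lambda M}=e^{-\lambda M}$. Similarly,

$$\mathbb Ee^{-W/(2b)}\le1-\frac1{2b}+\frac{\mathbb EW^2}{8b^2}\le e^{-3/(8b)},$$

so $\Pr(S<M/2)\le e^{-M/(8b)}\le e^{-\lambda M}$.

Now repeat both calculations with an extra factor $W_1$ inside the expectation. Only the first coordinate changes. We have $\mathbb E[W_1e^{X_1/(2b)}]\le2$ and $\mathbb E[W_1e^{-W_1/(2b)}]\le1\le2e^{-3/(8b)}$, so each bound at most doubles. Therefore

$$\Pr(\mathcal G^c)\le2e^{-\lambda M},\qquad\mathbb E[W_1\mathbf 1_{\mathcal G^c}]\le4e^{-\lambda M}.\tag{11}$$

**Step 3: The signed rule contributes little outside $\mathcal G$.** For $0\le\xi\le\lambda$, we have $\mathbb E(1-\xi W)^2\le1-2\xi+b\xi^2\le e^{-\xi}$. By symmetry, Cauchy–Schwarz and (11),

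$$\begin{aligned}\mathbb E\big[\|a^\lambda\|_1\mathbf 1_{\mathcal G^c}\big]&\le M\int_0^\lambda\sqrt{\mathbb E[W_1\mathbf 1_{\mathcal G^c}]}\ \sqrt{\mathbb E\Big[W_1\prod_{k\ge2}(1-\xi W_k)^2\Big]}\ d\xi\\&\le2Me^{-\lambda M/2}\int_0^\infty e^{-\xi(M-1)/2}d\xi\ \le\ 8e^{-\lambda M/2}.\end{aligned}\tag{12}$$

Finally, $\pi_M(D)=\mathbb E\sum_ja_j\mathbf 1\{y_j\in D\}$ for every set $D$ of replies. Comparing this with (2) and using (10)–(12),

$$|\pi_M(D)-\pi^*(D)|\le e^{-\lambda M}+3e^{-\lambda M/4}+2e^{-\lambda M}+8e^{-\lambda M/2}\le14e^{-\lambda M/4}.\qquad∎$$

This proof applies to any nonnegative function $W$ with $\mathbb EW=1$ and its target $W\pi_{\rm gen}$.

### A.3 Extending the Bound to Arbitrary Tails

*Proof of Theorem 4.3.* Write $A=A_T(\varepsilon)$ and $\beta=A/\log(2/\varepsilon)$. If $T(u)\ge\varepsilon$, then $u\le\beta\log(2/T(u))\le A$. Together with $\varepsilon=2e^{-A/\beta}$, this gives

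$$\pi^*(W>A)\le\varepsilon,\qquad T(u)\le2e^{-u/\beta}\ \text{ for }u\le A .$$

Define $W'=W\mathbf 1\{W\le A\}/\pi^*(W\le A)$. Its target is $\pi'=\pi^*(\cdot\mid W\le A)$, and $d_{\rm TV}(\pi',\pi^*)\le\varepsilon$. Let $\pi_M'$ be the output of Algorithm 1 with the weights $W'$.

**The truncated instance.** Since $\pi^*(W\le A)\ge1/2$,

$$\pi'(W'\ge u)\le2\pi^*(u/2\le W\le A)\le4e^{-u/(2\beta)} .$$

For $b=10\beta$, it follows that

$$\mathbb E_{\pi'}e^{W'/b}\le1+\frac4b\int_0^\infty e^{u/b-u/(2\beta)}du=2 .$$

Take $C=2\cdot10^8\ge1920/\gamma$. For $M\ge CA$, Lemma 4.2 gives $d_{\rm TV}(\pi_M',\pi')\le14(\varepsilon/2)^3\le\varepsilon$.

**The effect of truncation.** Run both instances on the same candidates, with normalized weight vectors $p$ and $p'$. Let $q=\sum_jp_j\mathbf 1\{W_j>A\}$. If some truncated weight is positive, then $p'$ is $p$ conditioned on a set of mass $1-q$. Otherwise, either $q=1$ or $p=p'$. In all cases $d_{\rm TV}(p,p')\le q$. Lemma 4.1 then gives $d_{\rm TV}(\pi_M,\pi_M')\le3\,\mathbb Eq$.

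For $x>0$, let $\psi(x)=\mathbb E[M/(x+W_2+\dots+W_M)]$. This function is nonincreasing, and $\mathbb E_{\pi^*}\psi(W)=\Pr(\sum_jW_j>0)\le1$. A nondecreasing and a nonincreasing function of the same variable have nonpositive covariance, so

$$\mathbb Eq=\mathbb E_{\pi^*}\big[\mathbf 1\{W>A\}\psi(W)\big]\le\pi^*(W>A)\le\varepsilon .$$

The triangle inequality yields $d_{\rm TV}(\pi_M,\pi^*)\le3\varepsilon+\varepsilon+\varepsilon$. ∎

*Proof of Corollary 4.4.* Here $M\ge2$. Put $z(y)=\pi_M(y)/\pi^*(y)$. By Lemma 4.1 and the inequality between the arithmetic and harmonic means,

$$z(y)\le1.12\,\psi(W(y))\le1.12\,\frac M{M-1}\,\mathbb E[1/W]\le e\,\mathbb E[1/W].$$

For $z\ge1$ we have $z\log z\le(z-1)(1+\log z)$, and for $z\le1$ we have $z\log z\le0$. Since $\mathbb E_{\pi^*}(z-1)_+=d_{\rm TV}(\pi_M,\pi^*)$,

$$J(\pi^*)-J(\pi_M)=\tau\,\mathbb E_{\pi^*}[z\log z]\le\tau\big(2+\log\mathbb E[1/W]\big)\,d_{\rm TV}(\pi_M,\pi^*).\qquad∎$$

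## B Details from Section 5

*Proof of Theorem 5.1.* The identity $\nabla\Phi=a$ follows from $\partial p_k/\partial s_j=p_j(\mathbf 1\{j=k\}-p_k)$.

Fix a direction $h$. Put $\tilde h_j=h_j-\sum_kp_kh_k$ and $\sigma^2=\sum_jp_j\tilde h_j^2$. Along $h$, the first derivative of $p_j$ is $p_j\tilde h_j$ and the second is $p_j(\tilde h_j^2-\sigma^2)$. The second derivative of $\log\sum_je^{s_j}$ is $\sigma^2$. Thus

$$h^\top\nabla^2\Phi\,h=\sigma^2+\sum_j(\partial_jR)\,p_j(\tilde h_j^2-\sigma^2)+\sum_{j,k}(\partial_j\partial_kR)\,p_jp_k\tilde h_j\tilde h_k .$$

By (4), the first sum has absolute value at most $0.12\sigma^2$. By (4) and $|\tilde h_j\tilde h_k|\le(\tilde h_j^2+\tilde h_k^2)/2$, the second has absolute value at most $0.7\sigma^2$. Hence

$$0.18\,\sigma^2\le h^\top\nabla^2\Phi\,h\le1.82\,\sigma^2,\tag{13}$$

and $\Phi$ is convex.

For part 1, fix the other reports. Let $s$ be the scores when advertiser $i$ is truthful, and let $\hat s$ be the scores under any report of hers. Her expected utility from that report is

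$$\tau\big[\Phi(\hat s)+\nabla\Phi(\hat s)\cdot(s-\hat s)-\Phi(s^{-i})\big]\le\tau\big[\Phi(s)-\Phi(s^{-i})\big].$$

The inequality is convexity, and it is an equality when $\hat s=s$.

Part 2 holds because $\nabla\Phi=a$ has nonnegative coordinates.

For part 3, let $s$ be the reported scores and put $h=s^{-i}-s$. By Taylor's formula,

$$P_i=\tau\big[\Phi(s+h)-\Phi(s)-\nabla\Phi(s)\cdot h\big]=\tau\int_0^1(1-\theta)\,h^\top\nabla^2\Phi(s+\theta h)\,h\;d\theta .$$

MOSAIC's payment is the same integral with $\log\sum_je^{s_j}$ in place of $\Phi$. The claim follows from (13). ∎

## C Details from Section 6

In both lower bounds, $\pi_{\rm ref}=\pi_{\rm gen}$ is uniform on $\{1,\dots,N\}$, and we let $N\to\infty$. Advertiser 1 has reward $\tau\log w(y)$, and all other rewards are zero. The suprema defining $A_T$ and $B_T$ can be restricted to $u\ge4$. We therefore fix $u\ge4$ with $\delta:=T(u)\ge\varepsilon$.

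Each instance will have a set of *heavy* replies. We use the following immediate criterion.

$(\ast)$ If $W\le u$ everywhere, $W\le4$ on non-heavy replies, and $\pi^*(\text{heavy})\le\delta$, then the instance lies in $\mathcal C(T)$.

### C.1 An Extrapolation Lemma

The following is a quantitative form of the classical two-constants theorem.

**Lemma C.1.** *Let $F$ be holomorphic near the closed unit disc, with $|F|\le1$ on the disc. Suppose $|F|\le\eta$ on $[0,\alpha]$, where $0<\eta\le1$ and $0<\alpha\le1/2$. Then, for $|z|<1$,*

$$|F(z)|\le\eta^{(1-|z|^2)/(6\log(6/\alpha))}.$$

*Proof.* Let $g(z)=\frac1\alpha\int_0^\alpha\log\big|\frac{1-xz}{z-x}\big|\,dx$. This function is continuous on the closed disc, harmonic off $[0,\alpha]$, and zero on the unit circle. On $[0,\alpha]$ it is at most $1+\log(2/\alpha)\le\log(6/\alpha)$.

Consequently, $\log|F|+g\log(1/\eta)/\log(6/\alpha)$ is subharmonic off the segment and nonpositive on both the segment and the circle. By the maximum principle, it is nonpositive throughout the disc. It remains to note that, for $0\le x\le1/2$,

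$$\log\Big|\frac{1-xz}{z-x}\Big|\ge\frac12\Big(1-\Big|\frac{z-x}{1-xz}\Big|^2\Big)=\frac{(1-x^2)(1-|z|^2)}{2|1-xz|^2}\ge\frac{1-|z|^2}6.\qquad∎$$

### C.2 The Lower Bound for Arbitrary Mechanisms

*Proof of Theorem 6.1.* For $z\in(0,\delta]$, make each reply heavy independently with probability $z/u$. Set $w=u$ on heavy replies and $w=1$ elsewhere, and let $\nu=1-1/u$. Then $Z\ge1$, and $\pi^*(\text{heavy})$ converges in probability to $z/(1+\nu z)<\delta$. By $(\ast)$, the instance lies in $\mathcal C(T)$ with probability tending to one.

We may assume that the mechanism queries exactly $M$ distinct replies. However it chooses them, the observed weights are i.i.d. and independent of its own randomness. Its probability of returning a heavy reply therefore has the form

$$h(z)=\sum_{k=1}^M\omega_k\binom Mk\Big(\frac zu\Big)^k\Big(1-\frac zu\Big)^{M-k},\qquad\omega_k\in[0,1].$$

The coefficients depend on $N$ but not on $z$. Pass to a subsequence of $N$ along which they converge. The limiting polynomial has the same form and satisfies

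$$\Big|h(z)-\frac z{1+\nu z}\Big|\le\frac\varepsilon4\quad\text{on }[0,\delta].$$

Put $L=M/u$. A union bound gives $L\delta\ge h(\delta)\ge\delta/2-\varepsilon/4$, so

$$L\ge1/4 .\tag{14}$$

Now consider $F(z)=(1+\nu z)h(z)-z$. It has three properties.

- On $[0,\delta]$, we have $|F|\le\varepsilon/2$.
- For complex $|z|\le4$, we have $|h(z)|\le(1+8/u)^M\le e^{8L}$. Hence $|F(z)|\le H:=9e^{8L}$.
- At $z=-1/\nu$, which has modulus at most $4/3$, we have $F(z)=1/\nu\ge1$.

Apply Lemma C.1 to $F(4z)/H$ with $\alpha=\delta/4$ and $\eta=\varepsilon/2$, at the point $-1/(4\nu)$. This gives $1/H\le(\varepsilon/2)^{1/(7\log(24/\delta))}$. By (14), $\log H\le17L$. Also $\log(24/\delta)\le5\log(2/\delta)$. Therefore

$$\log\frac2\varepsilon\le595\,\frac Mu\,\log\frac2\delta .$$

Taking the supremum over $u$ proves the theorem. ∎

### C.3 Universally Strategyproof Mechanisms

*Proof of Theorem 6.2.* **Step 1: Small menus.** Fix $N$ and the mechanism's random choices. Call the set of replies that advertiser 1 can obtain by some report her *menu*. By strategyproofness, her payment depends only on the returned reply $y$. Write this payment as $\tau\log c(y)$. Again by strategyproofness, the returned reply maximizes $w(y)/c(y)$ over the menu.

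Every menu item is queried when she reports zero. Indeed, suppose that a menu item $y$ is not. Raising her reward at $y$ alone then changes no answer to a query, so the mechanism still returns a different reply. For a large enough reward, this contradicts maximization.

Hence the menu has $m\le M$ items. Number them so that $c_1\le\dots\le c_m$.

**Step 2: The instances.** Only countably many numbers occur as a ratio $c_j/c_k$ with positive probability for some $N$. Choose $\kappa\in(u/4,u/3)$ outside this set, and note that $\kappa>1$. Choose $\zeta_N\in(0,1/N)$ such that $\zeta_N<c_1/c_m$ with probability at least $1-1/N$. Set

$$\ell=\frac{4M}u,\qquad\theta=\frac\delta{4\ell},\qquad t=\frac\theta{\kappa+\theta}.$$

By (14), $\ell\ge1$. Moreover, $\kappa t/(1-t)=\theta$ and $Mt\le\ell\theta$.

Fix $\sigma\in[1/2,1]$. Make each reply heavy with probability $t$ and *marked* with probability $\sigma$, all independently. Set $w=\kappa$ on heavy replies, $w=1$ on marked non-heavy replies, and $w=\zeta_N$ elsewhere. In probability,

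$$Z\to\kappa t+\sigma(1-t)\ge\frac12,\qquad\pi^*(\text{heavy})\to\frac\theta{\theta+\sigma}\le\frac\delta2 .$$

So with probability tending to one, $Z\ge1/3$ and $(\ast)$ applies.

**Step 3: The probability of a heavy reply.** For $k\le m$, let $n_k=|\{j:c_j<\kappa c_k\}|$, so that $n_k\ge k$. For $k>m$, let $n_k=m$. Extend the menu's sequence of marks by independent dummy marks, and let $k$ be the first marked position. This position is geometric with parameter $\sigma$, independently of the menu and of which replies are heavy.

Assume that $\zeta_N<c_1/c_m$ and that no ratio $c_j/c_{j'}$ equals $\kappa$. Then an item of weight $\zeta_N$ loses to every item of larger weight. We claim that the returned reply is heavy exactly when one of the first $n_k$ items is heavy.

If $k>m$, all non-heavy items have weight $\zeta_N$, and the claim follows. Suppose that $k\le m$. Every non-heavy item has $w/c\le1/c_k$, and a heavy item among the first $n_k$ strictly exceeds this value. If there is no such item, then item $k$ attains $1/c_k$ and every heavy item falls strictly below it. This proves the claim.

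Up to an error of $1/N$, the probability of returning a heavy reply is therefore

$$\sum_{k\ge1}\sigma(1-\sigma)^{k-1}d_k,\qquad d_k=\mathbb E\big[1-(1-t)^{n_k}\big]\in[0,\ell\theta].$$

The $d_k$ do not depend on $\sigma$, and they are constant for $k>M$. Pass to a subsequence of $N$ along which they converge. With the limiting coefficients, define

$$F(z)=\sum_{k\ge1}\frac{d_k}\theta z^{k-1}-\frac1{(1-z)(\theta+1-z)},\qquad|z|<1 .$$

**Step 4: Extrapolation.** Let $\varrho=1-1/(8\ell)$ and $z_0=1-1/(4\ell)$. The function $F$ has three properties.

- On $[0,1/2]$, the error guarantee with $\sigma=1-z$ gives $|F|\le\varepsilon/(2\theta)=2\ell\varepsilon/\delta$.
- For $|z|\le\varrho$, we have $|F|\le8\ell^2+64\ell^2=72\ell^2$.
- At $z_0$, the series is at most $4\ell^2$. The subtracted term is at least $8\ell^2$, because $\theta\le1/(4\ell)$. So $|F(z_0)|\ge4\ell^2$.

Apply Lemma C.1 to $F(\varrho z)/(72\ell^2)$ with $\alpha=1/2$ and $\eta=\varepsilon/(36\delta)$, at the point $z_0/\varrho$. Since $1-(z_0/\varrho)^2\ge1/(8\ell)$, we get $1/18\le\eta^{1/(48\ell\log12)}$. Thus

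$$\log\frac{36\delta}\varepsilon\le48\,\ell\,(\log12)(\log18)\le1400\,\frac Mu .$$

Taking the supremum over $u$ gives $M\ge B_T(\varepsilon)/1400$.

**Step 5: The upper bound.** The uniform race returns the candidate that minimizes $U_j/W_j$, where the $U_j$ are independent and uniform on $(0,1)$. Ties are broken by index. With VCG payments, it is universally strategyproof by Section 3.2. For $W(y)>0$, it returns $y$ with probability

$$M\pi^*(y)\int_0^{1/W(y)}\big(\mathbb E(1-\xi W)_+\big)^{M-1}d\xi\ \ge\ \pi^*(y)\big(1-e^{-M/W(y)}\big),$$

where we used $\mathbb E(1-\xi W)_+\ge(1-\xi)_+$. Its error is thus at most $\mathbb E_{\pi^*}e^{-M/W}$.

Write $B=B_T(\varepsilon)$. By definition, $T(u)\le\varepsilon e^{B/u}$ for all $u>0$. For $M\ge2B$, we conclude that

$$\mathbb E_{\pi^*}e^{-M/W}\le\int_0^1T\Big(\frac M{\log(1/x)}\Big)dx\le\varepsilon\int_0^1x^{-B/M}dx\le2\varepsilon.\qquad∎$$

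### C.4 Deriving Table 1

The first row is immediate from Definition 3.2.

For $T(u)=2^{1-(u/b)^\alpha}$, put $x=u/b$ and $k=\log_2(2/\varepsilon)$. With suprema over $1\le x\le k^{1/\alpha}$,

$$A_T=bk\sup x^{1-\alpha}=b\,k^{\max(1,1/\alpha)},\qquad B_T=b\log2\cdot\sup x(k+1-x^\alpha)=\Theta(b\,k^{1+1/\alpha}).$$

The last order is attained at $x^\alpha=(k+1)/2$. The second row is the case $\alpha=1$.

For the last row, write $T(u)=e^{-x}$, so that $u=be^{\sigma\sqrt{2x}}$ with $0\le x\le\Lambda$. The function $e^{\sigma\sqrt{2x}}/(x+\log2)$ eventually increases to infinity. Hence $A_T=be^{\sigma\sqrt{2\Lambda}}$ for large $\Lambda$. Substituting $d=\Lambda-x$ gives

$$B_T=be^{\sigma\sqrt{2\Lambda}}\sup_{0\le d\le\Lambda}(d+\log2)\,e^{-\sigma\left(\sqrt{2\Lambda}-\sqrt{2\Lambda-2d}\right)} .$$

The difference of square roots lies between $d/\sqrt{2\Lambda}$ and $2d/\sqrt{2\Lambda}$, so the supremum is $\Theta(\sqrt\Lambda)$.

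In every row, multiplying $\varepsilon$ by a constant leaves the stated order unchanged.
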